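# Facets and Bounds on the Number of Junctions for the Multi Product Capacitated Lot-Sizing Problem with Changeover Costs

Claude

*Autonomous unpublished manuscript*

| Subject Category | Descriptive Phrase |
|---|---|
| 1. Programming, integer | Worst case strength of junction inequalities |
| 2. Inventory/Production | Scheduling several items with changeover costs |

## Abstract

Magnanti and Sastry (1992) introduced multi item inequalities with at most one *junction* per item, and suggested allowing more. We show how many are needed.

Suppose each of $P$ items has one unit of demand. A minimal valid inequality with 0-1 coefficients and righthand side 1 has at most $2^{P-1}-1$ junctions per item. This number is attained, and for $P\ge3$ the example yields a facet with as many junctions.

Next, add to the linear programming relaxation all valid inequalities with at most $k$ junctions per item. For $P\ge 6$ and $\varepsilon\le 1/4$, the least $k$ that guarantees a bound of $1-\varepsilon$ times the optimum, over all horizons and all nonnegative time varying costs, lies between $2^{P-10}/\varepsilon$ and $\lceil 6\sqrt P\,2^P/\varepsilon\rceil$. For general total demands $n_r$ it is $\prod_r(n_r+1)/\varepsilon$, up to a factor polynomial in $\sum_r n_r$. With unit demands and $1\le k\le 2^{\lfloor P/2\rfloor}/12$, the bound can be zero although the optimum is positive.

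---

Magnanti and Sastry (1992) described valid inequalities that link several items competing for one machine. Their main device is the junction: a period in which an item can avoid a changeover term of the inequality by being set up early, at the price of keeping the other items off the machine. Their inequalities have at most one junction per item. They close by proposing two extensions, more junctions per item and junctions of a more general type.

This paper measures how far those extensions can go. We define junctions for arbitrary inequalities and obtain three kinds of results.

* For unit demands, we find the exact maximum number of junctions per item in a minimal 0-1 inequality with righthand side 1 (Theorem 3). The extremal inequalities lead to new facets (Theorem 4).
* For nonnegative costs, a number of junctions that does not depend on the horizon brings the linear programming bound within any given percentage of the optimum (Theorem 2).
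* This number must be exponential in the number of items, whatever coefficients are used. With six or more items it must also grow as the reciprocal of the error (Theorem 5). These examples use costs that vary over time, as the model permits.

Much of the polyhedral work on this model concerns one item; see Magnanti and Vachani (1990) and van Hoesel and Kolen (1994). Magnanti and Sastry (2002) give further facets and a reformulation. Constantino (1996) and Gicquel and Minoux (2015) give multi item inequalities for related models. We know of no earlier bound on the number of junctions that facets or strong relaxations require.

We borrow several ideas. Comparing classes of inequalities by their worst case follows Goemans (1995). Our upper bounds use dynamic programming over cumulative production (Glassey 1968; see also Halldórsson and Karlsson 2006) and cost rounding in the manner of Ibarra and Kim (1975). Our examples are built from instances of job interval selection (Spieksma 1999). Van Bevern, Mnich, Niedermeier and Weller (2015) use logarithmically many jobs to select one of many subinstances, and so show that this problem has no polynomial kernel unless the polynomial hierarchy collapses. The nested intervals in Sections 3 and 4 use the same selection idea. Our bounds need no complexity assumption.

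Section 1 gives the model and the definitions. We then prove the upper bounds, describe the facets, and prove the lower bounds.

## 1. Problem Formulation

There are $P\ge2$ items and $T$ periods, and the machine makes at most one unit per period. Item $r$ has demand $d_{ri}\in\{0,1\}$ in period $i$ and total demand $n_r\ge1$. We write
$$n=\sum_r n_r,\qquad N=\prod_r(n_r+1).$$
We speak of *unit demands* if every $n_r=1$, so that $N=2^P$. The production, setup and changeover variables are $w_{ri}$, $y_{ri}$ and $z_{ri}$, with $y_{r0}=0$. The problem studied by Magnanti and Sastry (1992) is

$$
\begin{aligned}
\text{(CSP)}\quad \text{Minimize}\quad & \textstyle\sum_r\sum_i (h_{ri}w_{ri}+s_{ri}y_{ri}+K_{ri}z_{ri}) && &&(1)\\
\text{subject to}\quad & \textstyle\sum_{j\le i}w_{rj}\ge\sum_{j\le i}d_{rj} &&\text{for all } r,i &&(2)\\
&\textstyle\sum_{j\le T}w_{rj}=n_r &&\text{for all } r &&(3)\\
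&w_{ri}\le y_{ri} &&\text{for all } r,i &&(4)\\
&z_{ri}+y_{r,i-1}-y_{ri}\ge0 &&\text{for all } r,i &&(5)\\
&\textstyle\sum_r y_{ri}\le1 &&\text{for all } i &&(6)\\
&\textstyle\sum_r z_{ri}\le1 &&\text{for all } i &&(7)\\
&w,y,z\ge0\text{ and integer.} && &&(8)
\end{aligned}
$$

Let $F$ be the set of feasible solutions $x=(w,y,z)$, which we call *schedules*. We assume that $F$ is not empty. We write an inequality as
$$cx=\sum_r\sum_i(\alpha_{ri}w_{ri}+\beta_{ri}y_{ri}+\gamma_{ri}z_{ri})\ge\delta ,$$
where the coefficients are arbitrary real numbers.

**Definition.** Item $r$ has a *junction* at period $i<T$ if $\gamma_{r,i+1}>\beta_{ri}+\gamma_{ri}$.

For the inequalities (VI) of Magnanti and Sastry, this happens exactly at their junctions $w_{ri}+z_{r,i+1}$. A longer junction $w_{ri}+z_{r,i+1}+\dots+z_{r,i+l}$ also counts once. The definition can be restated as follows.

**Early setup rule.** If item $r$ has no junction at $i$, then adding 1 to $y_{ri}$ and $z_{ri}$ and subtracting 1 from $z_{r,i+1}$ does not decrease $cx$.

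Thus a valid inequality remains satisfied after such a change to a schedule, even if another item is using period $i$.

For $k\ge1$, let $R_k$ be the set of points that satisfy

(i) every valid inequality with at most $k$ junctions per item, and

(ii) every valid inequality that involves only one item.

Constraints (6) and (7) are of type (i), and the other linear constraints are of type (ii). So $R_k$ lies within the linear programming relaxation.

Let $LB_k$ and $OPT$ be the minima of (1) over $R_k$ and over $F$. For given $n_1,\dots,n_P$, define
$$\rho_k=\inf\, LB_k/OPT .$$
The infimum is over all horizons, demand periods and nonnegative costs with $OPT>0$.

All our examples use the following construction. Give each item $r$ a family of pairwise disjoint intervals of periods, called its *slots*. Its *slot cost* is
$$c_r(x)=\sum_{t\text{ not the last period of a slot of }r}w_{rt}\;+\sum_{\text{slots }[a,b]\text{ of }r}\ \sum_{a<t\le b}z_{rt}.$$
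A *run* of item $r$ on $[a,b]$ sets $z_{ra}=1$ and $y_{rt}=1$ for $a\le t\le b$. The item *occupies* the slot $[a,b]$ if it has a run on $[a,b]$ and produces in period $b$. This costs nothing.

**Lemma 1.** *If $x\in F$ and $c_r(x)=0$, then item $r$ is set up throughout at least $n_r$ of its slots.*

**Proof.** The item produces in the last periods of $n_r$ slots. In each such slot $[a,b]$ we have $y_{rb}=1$, and $z_{rt}=0$ for $a<t\le b$. By (5), $y_{rt}=1$ on all of $[a,b]$. ∎

## 2. Upper bounds on the number of junctions

Let $cx\ge\delta$ be valid, with $c\ge0$ and $\delta>0$. We remove most of its junctions by lowering its changeover coefficients.

Let $q$ be an integer vector with $0\le q_r\le n_r$, and let $|q|=\sum_r q_r$. A *$(q,t)$-plan* is a solution of (4)–(8) on periods $1,\dots,t$ that makes exactly $q_r$ units of each item $r$, the $j$th of them no later than the $j$th demand for that item. Let $V(q,t)$ be the smaller of $\delta$ and the least $c$-cost of a $(q,t)$-plan. It equals $\delta$ if there is no plan.

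A plan can be extended by idle periods. Hence $V(q,t)$ is nonincreasing in $t$, and $V(q,t)=\delta$ when $|q|=n$. Also $V(0,t)=0$.

**Lemma 2.** *Let $J_1,\dots,J_P$ be sets of periods and let $\eta_1,\dots,\eta_{n-1}\ge0$. Suppose that*
$$V(q,i-1)\le V(q,a-1)+\eta_{|q|}\tag{9}$$
*whenever $q\neq0$, $q_r<n_r$, $i\le a$ and $J_r\cap[i,a-1]=\emptyset$. Then there is a vector $c'$ with $0\le c'\le c$ such that*
$$c'x\ge\delta-\sum_j\eta_j$$
*is valid and all junctions of item $r$ lie in $J_r$. If $c$ is integral, so is $c'$.*

**Proof.** Keep $\alpha$ and $\beta$, and put
$$\gamma'_{ra}=\min\{\gamma_{ri}+\beta_{ri}+\dots+\beta_{r,a-1}:\ i\le a,\ J_r\cap[i,a-1]=\emptyset\}.$$
Taking $i=a$ shows that $\gamma'\le\gamma$. If $a\notin J_r$, then $\gamma'_{r,a+1}\le\gamma'_{ra}+\beta_{ra}$, so there is no junction at $a$.

Take $x\in F$. Consider, in time order, the maximal intervals on which a single item is set up, ignoring those with no production. Let $[a,b]$ be one of them and let $r$ be its item. Let $q$ and $q'$ be the cumulative production vectors after periods $a-1$ and $b$. By (5), $z_{ra}=1$. So this interval contributes to $c'x$ at least
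$$C=\gamma'_{ra}+\sum_{t=a}^b(\beta_{rt}+\alpha_{rt}w_{rt}).$$

Let $i$ attain the minimum defining $\gamma'_{ra}$. To any $(q,i-1)$-plan we can append a run of item $r$ on $[i,b]$ that produces just as $x$ does on $[a,b]$. The result is a $(q',b)$-plan, and the added $c$-cost is $C$. Setting $\eta_0=0$, we obtain
$$V(q',b)\le V(q,i-1)+C\le V(q,a-1)+\eta_{|q|}+C .$$

Add these inequalities over the intervals. The values $|q|$ are distinct and $V$ is nonincreasing in time, so $\delta\le c'x+\sum_j\eta_j$. ∎

**Theorem 1.** *Let $cx\ge\delta$ be valid, with $c\ge0$ and $\delta>0$ integral. Then there is an integral $c'$ with $0\le c'\le c$ such that $c'x\ge\delta$ is valid and each item $r$ has at most $\delta\left(\frac{n_r}{n_r+1}N-1\right)$ junctions.*

**Proof.** Let $J_r$ contain the periods $t$ with $V(q,t)<V(q,t-1)$ for some $q\ne0$ with $q_r<n_r$. There are $\frac{n_r}{n_r+1}N-1$ such vectors $q$, and each $V(q,\cdot)$ decreases at most $\delta$ times. Condition (9) holds with every $\eta_j=0$. ∎

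**Theorem 2.** *For all demands, $\rho_k\ge1-nN/k$. For unit demands, $\rho_k\ge1-6\sqrt P\,2^P/k$.*

**Proof.** Let $c$ be the cost vector of (1) and let $\delta=OPT$. Let $\nu_j$ be the number of vectors $q$ with $|q|=j$, and put
$$\sigma=\sum_{j=1}^{n-1}\sqrt{\nu_j},\qquad \eta_j=\delta\sigma\sqrt{\nu_j}/k .$$
For every $r$, let $J_r$ contain the periods $t$ such that
$$\lfloor V(q,t)/\eta_{|q|}\rfloor<\lfloor V(q,t-1)/\eta_{|q|}\rfloor$$
for some $q$ with $0<|q|<n$. Then (9) holds, and $|J_r|\le\sum_j\nu_j\delta/\eta_j=k$.

By Lemma 2, every $x\in R_k$ satisfies $cx\ge c'x\ge\delta(1-\sigma^2/k)$. The Cauchy–Schwarz inequality gives $\sigma^2\le nN$.

For unit demands, $\nu_j=\binom Pj$. Put $\omega_j=1+(2j-P)^2/P$. The variance of the binomial distribution gives $\sum_{j=0}^P\nu_j\omega_j=2^{P+1}$. The function $1/\omega_j$ is unimodal in $j$, so its sum is at most its maximum plus its integral, which is less than $1+2\sqrt P$. Therefore
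$$\sigma^2\le\Big(\sum_j\nu_j\omega_j\Big)\Big(\sum_j1/\omega_j\Big)\le2^{P+1}(1+2\sqrt P)\le6\sqrt P\,2^P .\qquad∎$$

**Remark.** These theorems describe which inequalities suffice. They do not give a faster algorithm, since computing $V$ already solves the problem.

## 3. Tree inequalities and facets

In this section every item has a single demand, in period $T\ge2^P$. We number the items $0,1,\dots,P-1$. We begin with three items.

**Example 1.** Let $T=8$ and choose the following slots.

| Item | Slots |
|---|---|
| 0 | $[1,2],\ [3,4],\ [5,6]$ |
| 1 | $\{1\},\ \{2\},\ \{5\},\ \{6\}$ |
| 2 | $[1,3],\ [4,6]$ |

If item 2 takes $[1,3]$, then item 0 must take $[5,6]$, and no slot is left for item 1. The other case is symmetric. Hence $c_0(x)+c_1(x)+c_2(x)\ge1$ is valid. Item 0 has junctions at periods 1, 3 and 5.

To generalize this, we define *blocks*. A block of level 0 is empty. A block $X$ of level $l\ge1$ consists, in order, of a block $X'$ of level $l-1$, two periods called the *gate* of $X$, and another block $X''$ of level $l-1$. The two *halves* of $X$ meet in the middle of its gate.

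Let periods $1,\dots,2^P-2$ form a block of level $P-1$. It contains $2^{P-1}-1$ gates in all. We call the remaining periods *spare*; there are at least two.

The slots of item 0 are the gates. The slots of item $r\ge1$ are the halves of the blocks of level $r$. The *tree inequality* is
$$\sum_{r=0}^{P-1}c_r(x)\ge1.\tag{TI}$$
For $P=2$ it is a two item inequality of Magnanti and Sastry.

To *place* a set of items means to give each of them one of its slots, so that the chosen slots are pairwise disjoint.

**Lemma 3.** *Let $X$ be a block of level $l$.*

*(a) Items $0,\dots,l$ cannot all be placed inside $X$.*

*(b) Any $l$ of them can be placed inside $X$.*

*(c) Items $l+1,\dots,P-1$ can be placed outside $X$.*

**Proof.** Parts (a) and (b) are clear for $l=0$, and we use induction.

For (a), item $l$ must take a half of $X$, say the first. This half contains $X'$ and meets the gate. So items $0,\dots,l-1$ would have to be placed inside $X''$, which is impossible.

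For (b), suppose first that item $l$ is among the chosen items. Give it the first half and place the others in $X''$. Otherwise, give the gate to item 0 and place items $1,\dots,l-1$ in $X''$.

For (c), take each block of level $r>l$ that contains $X$, and give item $r$ the half on the side away from $X$. ∎

**Lemma 4.** *Let $I\neq\emptyset$ be a slot of item $r$ with its first or last period removed, or a single period that lies in no slot of $r$. Then all items other than $r$ can be placed so as to avoid $I$.*

**Proof.** If $I$ is a spare period, use Lemma 3(b). Otherwise, up to left-right symmetry, one of the following three cases holds for some block $X$ of level $l$. By Lemma 3(c), it suffices to place the items of $\{0,\dots,l\}\setminus\{r\}$ inside $X$.

(i) $r<l$, and $I$ is the first period of the gate of $X$. Give item $l$ the second half and place the other $l-1$ items in $X'$. This case covers item 0, and also the periods that lie in no slot of an item $r\ge1$.

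(ii) $r=l\ge2$, and $I$ is the first half without its last period. Give the gate to item 0 and place the other $l-1$ items in $X''$.

(iii) $r=l\ge2$, and $I$ is the first half without its first period. That period is a slot of item 1. Give it to item 1 and place the other $l-1$ items in $X''$. ∎

Call a valid inequality $cx\ge\delta$ with $c\ge0$ *minimal* if $c'x\ge\delta$ is invalid for every $c'\ne c$ with $0\le c'\le c$.

**Theorem 3.** *For unit demands, with any horizon and any demand periods, a minimal valid inequality with 0-1 coefficients and righthand side 1 has at most $2^{P-1}-1$ junctions per item. Inequality (TI) is valid and minimal, and it attains this number.*

**Proof.** The bound is Theorem 1 with $\delta=1$. Validity of (TI) follows from Lemmas 1 and 3(a). Item 0 has a junction at the first period of every gate.

For minimality, take a variable $\xi$ of item $r$ with coefficient 1. Schedule item $r$ as follows.

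* If $\xi=w_{rt}$ and $t$ lies in a slot $[a,b]$, run on $[a,t]$ and produce in $t$. Here $t<b$.
* If $\xi=w_{rt}$ and $t$ lies in no slot, run and produce in period $t$ alone.
* If $\xi=z_{rt}$ and $t$ lies in the slot $[a,b]$, run on $[t,b]$ and produce in $b$. Here $t>a$.

By Lemma 4, the other items can occupy disjoint slots that avoid this run. We call the result the *witness* of $\xi$. In it, $\xi$ is the only nonzero variable that has a positive coefficient. So the coefficient of $\xi$ cannot be lowered. ∎

A small strengthening of (TI) gives a facet. Let $\tau=P-1$, and let $I_1=[a_1,b_1]$ and $I_2=[a_2,b_2]$ be the two slots of item $\tau$. By (3), the production terms of $c_\tau$ equal $1-w_{\tau b_1}-w_{\tau b_2}$. Replacing these two variables by setup variables gives
$$\sum_{r<\tau}c_r(x)+\sum_{m=1}^2\Big[\sum_{a_m<t\le b_m}z_{\tau t}-y_{\tau b_m}\Big]\ge0.\tag{TF}$$

**Theorem 4.** *For $P\ge3$, inequality (TF) defines a facet of $\operatorname{conv}F$. In every inequality that defines this facet, item 0 has $2^{P-1}-1$ junctions.*

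**Proof.** Each bracket is at least $-1$, and it equals $-1$ only if item $\tau$ is set up throughout $I_m$. If exactly one bracket is $-1$, then some $c_r(x)$ with $r<\tau$ is positive, by Lemmas 1 and 3(a). If both are $-1$, then the other $P-1\ge2$ items produce in spare periods, and each contributes at least 1. So (TF) is valid.

Let $X',X''$ be the two blocks of level $P-2$, and call the gate between them the middle gate. A schedule is *basic* if each item $r<\tau$ occupies a slot, and item $\tau$ runs and produces in one spare period. Basic schedules are tight for (TF). By Lemma 3(b), the items $r<\tau$ can be placed in each of the following ways, and in their mirror images:

(A) any one item takes any of its slots in $X'$, and the rest lie in $X''$;

(B) item 0 takes the middle gate, and the rest lie in $X''$.

Suppose $\varphi x=\varphi_0$ for all tight schedules. We write $\varphi(\xi)$ for the coefficient of the variable $\xi$.

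*Step 1.* Let $[a,b]$ be a slot of an item $r<\tau$, or a single period in no slot of an item $r\le\tau$. By (A), (B) and the choice of spare periods, some basic schedule leaves $[a,b]$ idle. It stays feasible and tight if we add $z_{ra}=1$ alone, or a run on $[a,t]$ without production, for any $t\in[a,b]$. Hence $\varphi(z_{ra})=0$, and $\varphi(y_{rt})=0$ on $[a,b]$.

*Step 2.* Fix $r<\tau$. By (A), $\varphi(w_{rb})$ has one value for all slots $[a,b]$ of $r$ in $X'$. By symmetry it has one value for all those in $X''$.

If $r\ge1$, moving item $r$ to $X'$ in (B) shows that the two values agree. If $r=0$, comparing (A) with (B) shows that both equal the value at the middle gate. Also, $\varphi(w_{\tau t})$ is the same for all spare $t$.

By subtracting multiples of the equations (3), we may assume that all these values are 0. Then $\varphi_0=0$.

*Step 3.* Let $-\lambda_m$ be the value of $\varphi$ on a run of item $\tau$ on $I_m$ without production. Let $\xi$ have coefficient 1 in some $c_r$ with $r<\tau$. In the witness of $\xi$, item $\tau$ occupies some $I_m$. Keep this run, but move its production to a new run in an unused spare period. The resulting schedule is tight, so $\varphi(\xi)=\lambda_m$.

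If $\xi=w_{0t}$ with $t$ spare, either value of $m$ is possible, because items $1,\dots,P-2$ fit in either of $X'$ and $X''$. Hence $\lambda_1=\lambda_2$, and we call this value $\lambda$. In these two schedules item $\tau$ could instead produce in any period of $I_m$. So $\varphi(w_{\tau t})=0$ for all $t$.

*Step 4.* Let $[a,b]=I_m$. By Lemma 4, some basic schedule leaves $[a,b-1]$ idle. As in Step 1, we get $\varphi(z_{\tau a})=0$, and $\varphi(y_{\tau t})=0$ for $a\le t<b$. Therefore $\varphi(y_{\tau b})=-\lambda$.

Another basic schedule leaves $[a+1,b]$ idle. It stays tight if we add a run of $\tau$ on $[t,b]$ without production, where $a<t\le b$. So $\varphi(z_{\tau t})=\lambda$. If we add $z_{\tau b}=1$ alone, we get a schedule that is not tight.

Thus the face is proper, and every equation that holds on it is a combination of (3) and (TF). It follows that the face is a facet, and that (3) defines the affine hull of $F$. The equations (3) involve only $w$. So the facet determines $\beta$ and $\gamma$ up to a positive factor, and hence it determines the junctions. ∎

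**Example 2.** For the data of Example 1, the facet is
$$
\begin{aligned}
&w_{0,1}+z_{0,2}+w_{0,3}+z_{0,4}+w_{0,5}+z_{0,6}+w_{0,7}+w_{0,8}\\
&\quad+w_{1,3}+w_{1,4}+w_{1,7}+w_{1,8}+z_{2,2}+z_{2,3}+z_{2,5}+z_{2,6}\ \ge\ y_{2,3}+y_{2,6}.
\end{aligned}
$$

A sum of inequalities with few junctions can have many junctions. So Theorem 4 does not by itself show that $R_k$ is weak. The next result shows that such sums fall far short of (TI).

**Proposition 1.** *Let $P\ge3$ and $1\le k\le m=2^{P-2}-1$. Then $R_k$ contains a point at which the lefthand side of (TI) equals $k/m$.*

**Proof.** Pair each of the $m$ gates in $X'$ with its mirror image in $X''$. For each of these $2m$ gates $j$, let $g_j$ be the vector in which item 0 occupies $j$.

By Lemma 4, the other items can occupy slots that avoid the second period of $j$. Item $\tau$ then occupies the half not containing $j$; call this vector $v_j$. Items $1,\dots,P-2$ lie in whichever of $X',X''$ contains $j$; call their vector $u_j$. Let $v_0$ be the vector in which $\tau$ runs and produces in period $T$. Put
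$$\bar x=\frac1{2m}\sum_j\Big(u_j+g_j+\big(1-\tfrac km\big)v_j\Big)+\frac km\,v_0 .$$
The lefthand side of (TI) at $\bar x$ is $k/m$.

Take a valid inequality with at most $k$ junctions per item. Choose $k$ pairs that include every paired gate containing a junction of item 0.

For $j$ in a chosen pair $\{j,j'\}$, the vector $u_j+g_{j'}+v_0$ is a schedule. For every other $j$, the vector $u_j+g_j+v_j$ satisfies the inequality, by the early setup rule applied to the schedule in which item 0 uses only the second period of $j$. The average of these $2m$ vectors is $\bar x$.

Finally, each item's part of $\bar x$ is an average of that item's parts of schedules. So $\bar x$ also satisfies every valid single item inequality. ∎

## 4. Lower bounds for general demands

We return to items $1,\dots,P$ with arbitrary total demands, numbered in any order. Write $N_g=\prod_{r\le g}(n_r+1)$, with $N_0=1$.

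**Theorem 5.** *Let $k\ge1$.*

*(a) If items $1,\dots,P-4$ can be split into two groups, each with $\prod(n_r+1)\ge3k$, then $\rho_k=0$.*

*(b) If $P\ge4$, then $\rho_k\le2k/N_{P-4}$.*

*(c) If $P\ge6$, then $\displaystyle\rho_k\le1-\frac{N_{P-6}}{2N_{P-6}+8k}$.*

We first describe the parts from which the three instances are built.

The demands for item $r$ fall in the last $n_r$ periods, so the other constraints imply (2). The horizon ends with $n$ spare periods that lie in no slot. Any plan for one item that avoids these periods therefore extends to a schedule.

Call the last four items $A,B,C,D$. Each such item $r$ has $n_r-1$ *private* slots of one period each. They lie just before the spare periods and meet no other slot. By Lemma 1, the item needs at least one further slot if its slot cost is to be zero.

A *cell* consists of five consecutive periods. Numbering them 1 to 5, it contains one slot for each of the four items:

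| | $[1,2]$ | $[2,3]$ | $[3,4]$ | $[4,5]$ |
|---|---|---|---|---|
| Type I | $A$ | $B$ | $C$ | $D$ |
| Type II | $A$ | $C$ | $B$ | $D$ |

For a cell $i$, let $f_i$ be one half of the sum of the four vectors in which the items occupy these slots. Define $f_i^-$ in the same way, but with the second and fourth runs shortened to their last period. The total slot cost of $f_i$ is 0, and that of $f_i^-$ is 1.

Given an inequality, call a cell *guarded* if the item of its second or fourth slot has a junction at the first period of that slot.

**Lemma 5.** *Let $i$ be a cell of type I and $j$ a cell of type II.*

*(a) Items $A,B,C,D$ cannot be given disjoint slots within these two cells.*

*(b) Let $u$ be a solution of (4)–(8) that leaves both cells idle and makes everything except one unit each of $A,B,C,D$. Then $u+f_i+f_j^-$ and $u+f_i^-+f_j$ lie in $\operatorname{conv}F$.*

*(c) For such $u$, the point $u+f_i+f_j$ satisfies every valid inequality for which $i$ or $j$ is unguarded.*

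**Proof.** (a) A cell holds at most two disjoint slots. The pairs that fit in cell $i$ are $AC$, $AD$ and $BD$. Their complements $BD$, $BC$ and $AC$ all overlap in cell $j$.

(b) The first point is the average of two schedules. One puts $AC$ in $i$ and $BD$ in $j$, and the other does the reverse. The slots used in $i$ are disjoint, and shortening removes the overlap in $j$.

For the second point, put $AB$ in $j$ and $CD$ in $i$, or the reverse. Now the slots used in $j$ are disjoint, and shortening removes the overlap in $i$.

(c) Start from the point in (b) that shortens an unguarded cell, and apply the early setup rule. ∎

Next we describe a *selector* for a group of items, say $1,\dots,g$. It is an interval of $N_g$ consecutive cells. Divide it into $n_1+1$ equal parts, which are the slots of item 1. Divide each part into $n_2+1$ equal parts, which are the slots of item 2, and continue in this way. The slots of item $g$ are then the cells. For an empty group, the selector is one cell.

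**Lemma 6.** *Suppose that in a schedule each item $r$ of the group is set up throughout $n_r$ of its slots in the selector. Then these items cover all cells except possibly one. Conversely, for any given cell, each item $r$ can occupy $n_r$ slots so that all these slots are disjoint and avoid that cell.*

**Proof.** We show by induction that the periods not covered by items $1,\dots,r$ lie in one slot of item $r$. For $r=0$, take the whole selector as this slot. Item $r+1$ must use $n_{r+1}$ of the $n_{r+1}+1$ parts of the slot, which leaves at most one.

For the converse, let each item in turn take all parts except the one containing the given cell. ∎

**Proof of Theorem 5.** The objective is the sum of the slot costs, except for two items in part (c). In each case we give a cheap point $\bar x$. Each item's part of $\bar x$ will be an average of plans that extend to schedules, so $\bar x$ satisfies all valid single item inequalities. To show that $\bar x\in R_k$, it remains to check a valid inequality with at most $k$ junctions per item.

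(a) Build disjoint selectors for the two groups. The first has $L_1$ cells of type I and the second has $L_2$ cells of type II, where $L_1,L_2\ge3k$. Lemmas 1, 6 and 5(a) show that $OPT\ge1$.

Let $u_i$ be the vector from Lemma 6 in which the first group leaves cell $i$ idle. Define $u'_j$ likewise for the second group. Let $u^0$ be the vector in which all private slots are occupied. Put
$$\bar x=u^0+\frac1{L_1}\sum_i(u_i+f_i)+\frac1{L_2}\sum_j(u'_j+f_j).$$
This point has cost 0.

Only $B$, $C$ and $D$ own second or fourth slots. So the numbers $g_1,g_2$ of guarded cells of the two types satisfy $g_1+g_2\le3k$. Hence $g_1/L_1+g_2/L_2\le1$.

List the type I cells with the guarded ones first, and the type II cells with the guarded ones last. Draw $\theta$ uniformly from $(0,1)$. Let $i$ and $j$ be the cells in positions $\lceil\theta L_1\rceil$ and $\lceil\theta L_2\rceil$ of the two lists. Each is uniformly distributed, and they are never both guarded.

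By Lemma 5(c), the point $u^0+u_i+u'_j+f_i+f_j$ always satisfies the inequality. Its expectation is $\bar x$. Hence $LB_k=0$.

(b) Let $L=N_{P-4}$. We may assume that $2k\le L$. Use one selector of type I cells for items $1,\dots,P-4$, followed by a single type II cell $j$. As before, $OPT\ge1$.

Let $u_i$ be the vector in which the selector items leave cell $i$ idle and all private slots are occupied. Put
$$\bar x=\frac1L\sum_i(u_i+f_i)+\Big(1-\frac{2k}L\Big)f_j+\frac{2k}Lf_j^-.\tag{10}$$
This point has cost $2k/L$.

Only $B$ and $D$ can guard a type I cell. So there is a set $\Gamma$ of exactly $2k$ type I cells that contains all the guarded ones. Then
$$\bar x=\frac1L\Big[\sum_{i\in\Gamma}(u_i+f_i+f_j^-)+\sum_{i\notin\Gamma}(u_i+f_i+f_j)\Big].$$
Every term satisfies the inequality, by Lemma 5(b) and (c). Hence $LB_k\le2k/L$.

(c) Let $M=\lfloor4k/N_{P-6}\rfloor+1$. Lay out $M$ consecutive copies $[a_1,b_1],\dots,[a_M,b_M]$ of a selector of type I cells for items $1,\dots,P-6$, with $a_1=2$. These items have slots in every copy. There are $L=MN_{P-6}>4k$ type I cells. Let $e=b_M+1$, and put one type II cell $j$ immediately after period $e$.

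Call the two remaining items $G$ and $H$. They also have $n_r-1$ private periods each, located after cell $j$, in which their costs are zero. All their setup costs are zero. Their other production and changeover costs equal $M$, with the following exceptions for $1\le m\le M$:
$$K_{G,1}=0,\qquad h_{G,a_m-1}=M-m,\qquad K_{H,b_m+1}=m-1,\qquad h_{H,e}=0 .$$

We claim that $OPT\ge M$. Suppose a schedule costs at most $M-1$. Each of $G$ and $H$ makes at least one unit outside its private periods, and neither pays a cost of $M$. So for some $m$ and $m'$, item $G$ is set up on $[1,a_m-1]$ and item $H$ is set up on $[b_{m'}+1,e]$, at a total cost of at least $M-1+m'-m$. Hence $m'\le m$. The two runs are disjoint, so $m'\ge m-1$.

If $m'=m$, all other items have slot cost zero, and only copy $m$ is available to them. This contradicts Lemmas 1, 6 and 5(a).

If $m'=m-1$, then $G$ and $H$ cover all the copies. At most two of $A,B,C,D$ fit in cell $j$, so at least two of them have positive slot cost. The total cost is at least $(M-2)+2=M$, again a contradiction. This proves the claim.

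For a cell $i$ in copy $m$, define $u_i$ as follows. Item $G$ runs on $[1,a_m-1]$ and item $H$ runs on $[b_m+1,e]$, each producing in the last period of its run. The selector items occupy slots in copy $m$ and leave cell $i$ idle. Every private period is used by its item. Then $u_i$ costs $M-1$.

Define $\bar x$ by (10). The argument in (b) shows that $\bar x\in R_k$. Its cost is $M-1+2k/L<M-\tfrac12$. So $\rho_k\le1-1/(2M)$, and the result follows from $M\le1+4k/N_{P-6}$. ∎

**Example 3.** With unit demands, part (a) applies whenever $k\le2^{\lfloor P/2\rfloor}/12$. For $k=1$ it gives an instance with 8 items, 48 periods and 0-1 costs. Its optimum is positive. Yet the bound is still zero after we add all single item inequalities and all valid inequalities with at most one junction per item.

For even $P$, the same construction has $T=10\cdot2^{P/2-2}+P$ periods. A positive bound then requires an inequality in which some item has junctions in a constant fraction of all periods.

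**Corollary 1.** *Let $P\ge6$ and $0<\varepsilon\le1/4$. Let $\kappa$ be the least $k$ with $\rho_k\ge1-\varepsilon$. Then*
$$\frac{N}{16(n+1)^6\,\varepsilon}\le\frac{N_{P-6}}{16\,\varepsilon}\le\kappa\le\Big\lceil\frac{nN}{\varepsilon}\Big\rceil .$$
*For unit demands,*
$$\frac{2^{P-10}}{\varepsilon}\le\kappa\le\Big\lceil\frac{6\sqrt P\,2^P}{\varepsilon}\Big\rceil .$$

**Proof.** The upper bounds follow from Theorem 2. Theorem 5(c) gives $8\kappa\ge N_{P-6}(1/\varepsilon-2)\ge N_{P-6}/(2\varepsilon)$. ∎

In particular, for fixed total demands and $P\ge6$, the worst relative gap $1-\rho_k$ has exact order $1/k$. So even with six items and one unit of demand each, no fixed number of junctions describes the convex hull for all horizons.

**Remark.** Theorem 5 needs changeover costs that vary over time. If $K_{r,i+1}\le s_{ri}+K_{ri}$ for all $r$ and $i$, then the inequality "cost $\ge OPT$" has no junctions, and $LB_k=OPT$ trivially. Our examples also use production coefficients $h_{ri}$ that are not monotone in time.

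## 5. Future Directions

Two gaps remain for unit demands. First, the bounds in Corollary 1 differ by a factor of order $\sqrt P$, and we do not know which is closer to the truth.

Second, we have not determined how many junctions make the bound merely positive. If $OPT>0$, the variables of positive cost sum to at least 1 in every schedule, so $2^{P-1}-1$ junctions suffice by Theorem 1. Theorem 5(a) shows only that order $2^{P/2}$ junctions are necessary.

It would also be useful to separate inequalities built on small trees of slots, and to test them on instances with time varying changeover costs.
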